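\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ATL}{\mathrm{ATL}}
\newcommand{\ATLD}{\mathrm{ATL}_{\mathsf D}}
\newcommand{\sem}[1]{\|#1\|}
\newcommand{\atlD}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\atlB}[1]{[\![#1]\!]}
\newcommand{\until}[2]{({#1}\,\mathsf U\,{#2})}
\newcommand{\deleg}[2]{({#1}\,\mathsf D\,{#2})}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Ag}{\Sigma}
\newcommand{\no}{\mathsf{no}}
\newcommand{\key}{\mathit{key}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Handing Over Strategic Ability in $\ATL$ by Iterated Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

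\begin{document}
\maketitle

\begin{abstract}
We ask whether the powers of $n\geq 2$ agents in a finite concurrent game model can be redistributed by one-to-one delegations so that no coalition temporarily gains or temporarily loses an ability. We prove that for next-step abilities this is always possible and takes exactly $3n-2$ delegations in the worst case. Also excluding temporary gains of long-term abilities raises this number to $4n-3$, whereas their temporary loss can be unavoidable. We deduce that model-checking $\ATL$ with a freely nestable operator for iterated delegation is PSPACE-complete on explicitly given finite models.
\end{abstract}

\section*{Introduction}

Guelev's refinement operator \cite{Gue14} for Alternating-time Temporal Logic ($\ATL$, \cite{AHK02}) splits an agent into sub-agents. As he observed, this yields a form of {\em delegation}: agent $i$ splits off a sub-agent $\key$, which then joins agent $j$. The key need not be present in the given model and can be designed for the occasion. We investigate what coalitions can do {\em while} a sequence of delegations is under way.

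Any redistribution of powers can be achieved by having everyone surrender everything to one agent, who then deals out the new powers. In the meantime that agent is a dictator and the others are powerless. The difficulty shows in small cases too. Suppose that clerk $1$ controls $\mathit{order}$, clerk $2$ controls $\mathit{pay}$, and they are to swap jobs. If they simply pass on their keys, then for a while one of them can both order and pay. We write $\deleg\varphi\psi$ for the existence of a sequence of delegations which maintains $\varphi$ until $\psi$ is achieved. The clerks need
\[
\Big(\bigwedge_{i=1,2}\neg\atlD{i}\circ(\mathit{order}\wedge\mathit{pay})\Big)\ \mathsf D\ \Big(\atlD{1}\circ\mathit{pay}\wedge\atlD{2}\circ\mathit{order}\Big).
\]

Call an ability {\em spurious} if a coalition has it at some intermediate stage, but neither at the beginning nor at the end. Call it {\em interrupted} if the coalition has it at both ends, but not throughout. Our main result determines the exact worst-case number of delegations needed to avoid these effects. It concerns finite models with $n\geq 2$ agents. Delegations are made one at a time, keys can have any finite set of actions, and the target counts as reached once every coalition has exactly its target powers.
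\begin{center}
\begin{tabular}{ll}
Requirement & Delegations\\ \hline
none & $2n-2$\\
no next-step ability is spurious or interrupted & $3n-2$\\
the same, and no long-term ability is spurious & $4n-3$\\
no long-term ability is interrupted & can be impossible
\end{tabular}
\end{center}
For $n\geq 3$, each half of the second requirement costs $3n-2$ on its own.

The second line implies that agents can rebuild the mechanism behind their powers without the powers changing at any point. We use this to prove that model-checking $\ATL$ with $\mathsf D$ is PSPACE-complete. The procedure in \cite{Gue14} deals with blocks of refinements which are listed in the formula and have a refinement-free argument. Our operator ranges over sequences of unbounded length, in which keys can be split again, and can be nested and negated without restriction.

\paragraph{Structure of the paper}
After preliminaries on game forms, we define delegations and handovers. We then prove the upper and lower bounds, and apply them to model-checking. Related work and open questions are discussed at the end.

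\section{Preliminaries}

Throughout, $\Ag=\{1,\ldots,n\}$ with $n\geq 2$. All sets of states, actions and outcomes are finite and non-empty. Given sets $A_i$, we write $A_\Gamma$ for $\prod_{i\in\Gamma}A_i$ and $a_\Gamma$ for its elements.

\begin{definition}[game forms and effectivity]
A {\em game form} for a set of agents $N$ over a set of {\em outcomes} $O$ is a surjection $g:A_N\rightarrow O$, where $A_i$ is the set of {\em actions} of $i$. The {\em outcome sets} of $\Gamma\subseteq N$ are the sets
\[\out_g(a_\Gamma)=\{g(a_\Gamma,a_{N\setminus\Gamma}):a_{N\setminus\Gamma}\in A_{N\setminus\Gamma}\}.\]
$\Gamma$ can {\em force} $X\subseteq O$ if $X$ includes an outcome set of $\Gamma$. We write $E_g(\Gamma)$ for the family of these $X$ and call $E_g$ the {\em effectivity function} of $g$.
\end{definition}

Unless stated otherwise, $N=\Ag$. We identify game forms which differ only in the names of actions. Always $E_g(\emptyset)=\{O\}$ and $E_g(N)=2^O\setminus\{\emptyset\}$. Enlarging a coalition preserves what it can force. If disjoint coalitions can force $X$ and $Y$, then their union can force $X\cap Y$, which is therefore non-empty.

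\begin{definition}[systems and models]
A {\em system} $S$ over $O$ consists of a set of states $W$, a transition function $o:W\times O\rightarrow W$ and a valuation of the atomic propositions in $W$. Given a game form $g:A_\Ag\rightarrow O$, the {\em concurrent game model} (CGM) $S_g$ has the same states and valuation, actions $A_i$ for agent $i$, and transition function $(w,a)\mapsto o(w,g(a))$.
\end{definition}

Every CGM has this form, with $O=A_\Ag$ and $g$ the identity. In the terms of \cite{Gue14}, $S$ is a one-agent model and $g$ is a homomorphism which refines that agent into $\Ag$.

\begin{definition}[$\ATL$]
Formulas are given by
\[\varphi,\psi::=\bot\mid p\mid(\varphi\Rightarrow\psi)\mid\atlD\Gamma\circ\varphi\mid\atlD\Gamma\until\varphi\psi\mid\atlB\Gamma\until\varphi\psi .\]
We use the standard fixpoint form of the perfect-information semantics \cite{AHK02}. For $U\subseteq W$ let
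\[\Pre_\Gamma(U)=\{w\in W:\{x\in O:o(w,x)\in U\}\in E_g(\Gamma)\}.\]
The set $\sem\varphi$ of the states of $S_g$ which satisfy $\varphi$ is defined by the usual boolean clauses and
\begin{align*}
\sem{\atlD\Gamma\circ\varphi}&=\Pre_\Gamma(\sem\varphi),\\
\sem{\atlD\Gamma\until\varphi\psi}&=\mu U.\,\sem\psi\cup(\sem\varphi\cap\Pre_\Gamma(U)),\\
\sem{\atlB\Gamma\until\varphi\psi}&=\mu U.\,\sem\psi\cup(\sem\varphi\setminus\Pre_\Gamma(W\setminus U)).
\end{align*}
As usual, $\Diamond\varphi$ stands for $\until\top\varphi$ and $\atlD\Gamma\Box\varphi$ for $\neg\atlB\Gamma\Diamond\neg\varphi$.
\end{definition}

\section{Delegations and Handovers}

\begin{definition}[delegation]
A {\em delegation} in $g:A_\Ag\rightarrow O$ from a {\em sender} $i$ to a {\em recipient} $j\neq i$ is given by a surjection $h:A_i'\times K\rightarrow A_i$. It results in the game form $g'$ in which $i$ has actions $A'_i$, $j$ has actions $A_j\times K$, the other agents keep their actions, and
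\[g'(a_i',(a_j,\kappa),a_{\Ag\setminus\{i,j\}})=g(h(a_i',\kappa),a_j,a_{\Ag\setminus\{i,j\}}).\]
\end{definition}

Informally, $i$ is refined into $i'$ and $\key$, and $\{j,\key\}$ is treated as one agent from then on. This turns $S_g$ into $S_{g'}$. As in \cite{Gue14}, the same $h$ is used at all states. Since $h$ is surjective, no agent can simply discard an action.

\begin{lemma}\label{one}
Let $g'$ result from $g$ by a delegation from $i$ to $j$.

(a) If $i\notin\Gamma$ or $j\in\Gamma$, then $E_g(\Gamma)\subseteq E_{g'}(\Gamma)$.

(b) If $j\notin\Gamma$, then every outcome set of $\Gamma$ in $g'$ is a union of outcome sets of $\Gamma$ in $g$. In particular, $E_{g'}(\Gamma)\subseteq E_g(\Gamma)$.
\end{lemma}
\begin{proof}
If $\Gamma$ contains both or neither of $i,j$, its outcome sets are unchanged, because $h$ is surjective. If it contains only $j$, then $\out_{g'}(a_\Gamma,\kappa)\subseteq\out_g(a_\Gamma)$. If it contains only $i$, then $\out_{g'}(a_i',a_{\Gamma\setminus\{i\}})=\bigcup_{\kappa\in K}\out_g(h(a'_i,\kappa),a_{\Gamma\setminus\{i\}})$.
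\end{proof}

\begin{definition}[handovers]
Let $g,g'$ be game forms over $O$. A {\em handover} from $g$ to $g'$ of {\em length} $L$ is a sequence $g=g_0,\ldots,g_L$ in which each $g_t$, $t\geq 1$, results from $g_{t-1}$ by a delegation, called {\em step} $t$, and $E_{g_L}=E_{g'}$. We refer to $g_t$ as {\em time} $t$, and write $E$, $E'$, $E_t$ for $E_g$, $E_{g'}$, $E_{g_t}$. The handover is {\em seamless} if, for all $t$ and $\Gamma$,
\begin{equation}\label{seam}
E(\Gamma)\cap E'(\Gamma)\ \subseteq\ E_t(\Gamma)\ \subseteq\ E(\Gamma)\cup E'(\Gamma).
\end{equation}
It is {\em strict} if it is seamless and, for all $t$ and $\Gamma$, either $E_t(\Gamma)\subseteq E(\Gamma)$ or $E_t(\Gamma)\subseteq E'(\Gamma)$.
\end{definition}

An {\em ability} in a system $S$ consists of a state and a formula $\atlD\Gamma\circ\chi$ (a {\em next-step} ability), or $\atlD\Gamma\Box\chi$ or $\atlD\Gamma\until\chi{\chi'}$ (a {\em long-term} ability), with $\chi,\chi'$ propositional. It is {\em spurious} if it holds in some $S_{g_t}$ but in neither $S_g$ nor $S_{g'}$. It is {\em interrupted} if it holds in $S_g$ and $S_{g'}$ but fails in some $S_{g_t}$.

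\begin{proposition}
A handover is seamless iff no next-step ability in any system over $O$ is spurious or interrupted. A seamless handover is strict iff no ability in any system over $O$ is spurious.
\end{proposition}
\begin{proof}
A next-step ability states that $\Gamma$ can force a certain $X\subseteq O$, and every $X$ arises in some system. This gives the first claim. By the fixpoint clauses, the abilities of $\Gamma$ grow with the family of sets it can force, so strict handovers have no spurious abilities. Conversely, let $X\in E_t(\Gamma)\setminus E(\Gamma)$ and $X'\in E_t(\Gamma)\setminus E'(\Gamma)$. Take the four-state system in which $p$ is reached from $w$ exactly if the first outcome is in $X$ and the second is in $X'$. Then $\atlD\Gamma\Diamond p$ holds at $w$ iff $\Gamma$ can force each of $X$ and $X'$, so this ability is spurious.
\end{proof}

\begin{proposition}
For every $n\geq 2$ there are $g$, $g'$ and $S$ such that every handover from $g$ to $g'$ interrupts an ability of the form $\atlD j\Diamond p$ in $S$.
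\end{proposition}
\begin{proof}
Agent $i$ plays two bits $y_i,c_i$. The outcome is $(\bigwedge_i y_i,c_1,\ldots,c_n)$ in $g$ and $(\bigvee_i y_i,c_1,\ldots,c_n)$ in $g'$. For $r=0,1$ let $Z_r$ be the set of outcomes with first bit $r$. From state $w_j$, $j\in\Ag$, the system moves to state $u_{c_j}$. From $u_r$ it moves to the only $p$-state if the outcome is in $Z_r$, and to another sink otherwise.

For each $j$, $\atlD j\Diamond p$ holds at $w_j$ at both ends, and it can hold only if $j$ can force $Z_0$ or $Z_1$. Consider the first time at which some agent can force $Z_1$. This time is positive, and by Lemma~\ref{one}(b) only the recipient can force $Z_1$ then. No other agent can force $Z_0$ either, since $Z_0\cap Z_1=\emptyset$.
\end{proof}

Our handovers end in game forms which are tied to the target more closely than by their effectivity function. This matters for model-checking.

\begin{definition}[imitation]
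A game form $f$ {\em imitates} $g:A_\Ag\rightarrow O$ if it has the same outcomes, each $i$ has actions $A_i\times R_i$ in $f$, and there are $r_i^*\in R_i$ such that $f(a,r)=g(a)$ whenever $r_i=r_i^*$ for at least one $i$.
\end{definition}

\begin{lemma}\label{imit}
Let $f$ imitate $g$. Then $E_f=E_g$. If $g'$ results from $g$ by a delegation, then some delegation turns $f$ into an imitation of $g'$.
\end{lemma}
\begin{proof}
For $\emptyset\neq\Gamma\neq\Ag$ we have $\out_f(a_\Gamma,r_\Gamma)\supseteq\out_g(a_\Gamma)$, with equality if $r_\Gamma=r^*_\Gamma$. For the second claim, apply the same $h$ to the $A_i$-component of the sender's action.
\end{proof}

\section{The Length of Handovers}

\begin{theorem}\label{main}
For any game forms $g,g'$ for $n\geq 2$ agents over the same $O$, there are a handover from $g$ to $g'$ of length $2n-2$, a seamless one of length $3n-2$, and a strict one of length $4n-3$. Each ends in an imitation of $g'$. For every $n\geq 2$ there is a pair $g,g'$ for which none of the three lengths can be reduced.
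\end{theorem}

We give the three constructions first and the lower bounds afterwards. Let $A_i$ and $B_i$ be the action sets of $g$ and $g'$. Since $g$ is surjective, we can fix $H:B_\Ag\rightarrow A_\Ag$ with $g(H(b))=g'(b)$.

We describe game forms by variables with finite ranges. Each variable is {\em held} by one agent, and an agent's action is an assignment to the variables it holds. Initially $i$ holds $x_i\in A_i$. The outcome is always $g(x_1,\ldots,x_n)$. In one step the sender may {\em replace} some of its variables by a surjective function of fresh variables, and then passes some variables to the recipient. Such a step is a delegation. Replaced variables continue to have values, which are computed from the current ones.

\paragraph{The unrestricted case}
Agents $2,\ldots,n$ pass their $x_i$ to agent $1$. Agent $1$ introduces $b_j\in B_j$ and $e_j\in A_\Ag\cup\{\no\}$ for $j\in\Ag$, and puts $x:=e_1$ if $e_1=\dots=e_n\neq\no$ and $x:=H(b)$ otherwise. The first clause serves only to make the replacement surjective. Agent $1$ passes $(b_j,e_j)$ to each $j\neq 1$ in turn. The result imitates $g'$, with $r_j^*=\no$.

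\paragraph{The seamless case}
Delegations go round the cycle $1\rightarrow 2\rightarrow\dots\rightarrow n\rightarrow 1$, so the sender at step $t$ is congruent to $t$ modulo $n$. Each variable has an {\em addressee}, which for $x_i$ is $i$. The sender makes the replacements listed below, if any, and passes on all its variables which are addressed to others. Thus a variable introduced at step $t$ is with its addressee by time $t+n-2$.

Let $T_0=\{\varepsilon\}$ and $T_i=\{\varepsilon\}\cup(T_{i-1}\times A_i)$. We read the elements of $T_i$ as words which prescribe actions to a final segment of $1,\ldots,i$, with $\varepsilon$ the empty word. In this sense $A_\Ag\subseteq T_n$. Agent $1$ initially holds a dummy variable $m_0\in T_0$.
\begin{itemize}
\item At step $i$, $1\leq i\leq n$, agent $i$ puts
\[(m_{i-1},x_i):=\begin{cases}m_i&\text{if $v_i=1$ and $m_i\neq\varepsilon$,}\\(\varepsilon,a_i)&\text{otherwise.}\end{cases}\]
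Here $a_i\in A_i$ and the bit $v_i$ are addressed to $i$, and $m_i\in T_i$ to the next agent.
\item At step $n+1$, agent $1$ puts
\begin{equation}\label{install}
m_n:=\begin{cases}e_1&\text{if $e_1=\dots=e_n\neq\no$,}\\H(b)&\text{otherwise,}\end{cases}
\end{equation}
where $b_j\in B_j$ and $e_j\in T_n\cup\{\no\}$ are addressed to $j$.
\item At step $n+i$, $1\leq i\leq n$, agent $i$ {\em signs}: it puts $v_i:=v_{i1}\vee\dots\vee v_{in}$, where the bit $v_{ij}$ is addressed to $j$.
\end{itemize}
Informally, in the first round each agent issues a proxy and keeps a veto on it and on all earlier proxies. In the second round it enables everybody to override that veto. All the replacements are surjective, and the following hold for the variables introduced so far.
\begin{itemize}
\item[(i)] If $v_l=0$, then $x_i=a_i$ for all $i\leq l$. If $m_n=\varepsilon$, then $x_i=a_i$ for all $i$.
\item[(ii)] If $v_1=\dots=v_n=1$ and $m_n=H(b)$, then the outcome is $g'(b)$.
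\item[(iii)] The only replaced variable which depends on $a_i$ is $x_i$.
\item[(iv)] At times $t\geq n$, an agent $j$ who has not signed holds $v_j$. If $j$ has signed, then it holds $v_{1j},\ldots,v_{jj}$, and every $i\leq j$ holds $b_i$ and $e_i$.
\end{itemize}

At time $3n-2$ every variable is with its addressee. By (ii), any single agent $j$ ensures the outcome $g'(b)$ by playing $e_j=\no$ and $v_{1j}=\dots=v_{nj}=1$. So $g_{3n-2}$ imitates $g'$.

It remains to check (\ref{seam}) for $\emptyset\neq\Gamma\neq\Ag$. Put $\Delta=\Ag\setminus\Gamma$, $c=\max\Gamma$ and $d=\max\Delta$. At times $t\leq n$, each $i$ either holds $x_i$ or can set it by playing $v_i=0$ and a suitable $a_i$. The value chosen affects no other $x_j$. Hence $E_t=E$. Now let $t>n$.

For the first inclusion, let $a_\Gamma$ force $X$ in $g$ and $b_\Gamma$ force $X$ in $g'$. If $c$ has not signed, $\Gamma$ forces $X$ by playing $a_\Gamma$ and $v_c=0$. Otherwise it plays $a_\Gamma$, $b_\Gamma$, $e_c=\no$ and $v_{1c}=\dots=v_{cc}=1$. Then either $v_l=0$ for some $l>c$, and $x_\Gamma=a_\Gamma$ by (i), or the outcome is $g'(b)$ by (ii). In both cases the outcome is in $X$.

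For the second inclusion, fix an action of $\Gamma$, with outcome set $Z$. An {\em old reply} is an assignment to the variables of $\Delta$ other than $a_\Delta$ which gives $x_\Delta=a_\Delta$ for all $a_\Delta$. By (iii) it fixes $x_\Gamma$, so its existence gives $Z\supseteq\out_g(x_\Gamma)$ and $Z\in E(\Gamma)$. If $\Delta$ holds $b_\Delta$, a {\em new reply} is an assignment to its other variables which gives the outcome $g'(b)$ for all $b_\Delta$. Its existence gives $Z\in E'(\Gamma)$.

If $d$ has not signed, $v_d=0$ yields an old reply. Otherwise let $\Delta$ play $e_d=\no$ and $v_{1d}=\dots=v_{dd}=1$, and assign its remaining variables arbitrarily. If now $v_l=0$ for some $l$, then $l>d$ and we have an old reply by (i). If not, we have a new reply by (ii) and (iv). This proves (\ref{seam}).

\paragraph{The strict case}
In the handover above, some coalitions can for a while choose between their old and their new powers. To prevent this, we add bits $s_j,z_j$, addressed to $j$, and use
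\[m_n:=\begin{cases}e_1&\text{if $e_1=\dots=e_n\neq\no$,}\\
H(b)&\text{otherwise, if $z_1=\dots=z_n=1$ or $s_1+\dots+s_n$ is odd,}\\
\varepsilon&\text{in the remaining cases}\end{cases}\]
instead of (\ref{install}). Moreover, at each of the steps $2n,\ldots,3n-1$ the sender $i$ puts $z_i:=z_{i1}\vee\dots\vee z_{in}$, with $z_{ij}$ addressed to $j$. Properties (i)--(iv) still hold. At time $4n-3$ every variable is with its addressee, and any $j$ ensures $g'(b)$ by playing $e_j=\no$ and $v_{ij}=z_{ij}=1$ for all $i$. So $g_{4n-3}$ imitates $g'$.

Again $E_t=E$ for $t\leq n$. The proof of the first inclusion of (\ref{seam}) carries over, since the additional possibility $m_n=\varepsilon$ gives $x_\Gamma=a_\Gamma$. For $t>n$ there are three cases, which depend only on $t$ and $\Gamma$.
\begin{itemize}
\item Agent $d$ has not signed. Then $v_d=0$ yields an old reply to every action of $\Gamma$.
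\item Agent $d$ has signed and has not replaced $z_d$. Then it holds $e_d,s_d,z_d$. Playing $e_d=\no$, $z_d=0$ and an $s_d$ which makes the sum even gives $m_n=\varepsilon$. So every action of $\Gamma$ has an old reply.
\item Agent $d$ has replaced $z_d$. This happened at step $2n$ if $d=n$, and at step $2n+d$ otherwise, so $d$ holds all of $v_{1d},\ldots,v_{nd}$. It sets these to $1$, plays $e_d=\no$ and uses $s_d$ to make the sum odd. So every action of $\Gamma$ has a new reply.
\end{itemize}
Hence $E_t(\Gamma)\subseteq E(\Gamma)$ or $E_t(\Gamma)\subseteq E'(\Gamma)$, and the handover is strict.

\paragraph{The lower bounds}
A delegation changes only the way the sender's former action is obtained, and computes it from the actions of the sender and the recipient. If $g_0$ is the identity on $A_\Ag$, induction on $t$ therefore gives two facts.
\begin{itemize}
\item[(v)] Until $i$ has been a sender, the $i$th component of the outcome is a component of $i$'s action, and changing it affects no other component of the outcome.
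\item[(vi)] If the $i$th component of $g_t$ depends on the action of $l\neq i$, then some subsequence of the first $t$ delegations forms a chain $i\rightarrow\dots\rightarrow l$.
\end{itemize}

Let $g$ be the identity on $O=\{0,1\}^n$ and let $\one=(1,\ldots,1)$. Let $g'$ extend $g$ by an emergency button: every agent has a third action, and the outcome is $\one$ if anybody plays it. Put $X_j=\{x\in O:x_j=0\}$ and consider a handover from $g$ to $g'$ of length $L$.

Let $t^*>0$ be the first time at which some agent $k$ can force $\{\one\}$. By Lemma~\ref{one}(b), only the recipient can acquire this power in a step. In the end all agents have it, so
\begin{equation}\label{tail}
L\geq t^*+n-1.
\end{equation}
At time $t^*$ no $j\neq k$ can force $X_j$. By Lemma~\ref{one}(a), each of them has been a sender. So $t^*\geq n-1$ and $L\geq 2n-2$.

Now assume the first inclusion of (\ref{seam}). Then each $j$ can always force $X_j\cup\{\one\}$. Call $j$ {\em ready} if it has an outcome set $Z$ with $\one\in Z\subseteq X_j\cup\{\one\}$. An agent $j$ who is not ready can force $X_j$. Initially nobody is ready, and by Lemma~\ref{one}(b) only the recipient can become ready.

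Let $t_0$ be the first time at which some agent $j_0$ is ready. Take a vector of actions $a$ with outcome $\one$ in which $a_{j_0}$ witnesses this. Any $i\neq j_0$ can switch to an action which forces $X_i$. The outcome then lies in $X_i\cap(X_{j_0}\cup\{\one\})\subseteq X_{j_0}$, so its $j_0$th bit has changed. By (vi), there is a chain from $j_0$ to each $i\neq j_0$, so all these agents have been recipients. Since $j_0$ is the recipient at step $t_0$, we get
\[t_0\geq n.\]

Call $j$ {\em unstoppable} if $\Ag\setminus\{j\}$ cannot force $O\setminus\{\one\}$. Initially nobody is unstoppable, and by Lemma~\ref{one}(a) only the recipient can become so. Agent $k$ is unstoppable at time $t^*$. Let $t_1\leq t^*$ be the first time at which some agent $l$ is unstoppable. Then no $j\neq l$ can force $X_j$, so these $n-1$ agents are ready. None of them is the recipient, so they were ready at time $t_1-1$. There is one ready agent at time $t_0$, and their number grows by at most one per step. Hence
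\[t^*\geq t_1\geq t_0+n-1\geq 2n-1,\]
and $L\geq 3n-2$ by (\ref{tail}).

Finally, let the handover be strict, and let $j\neq k$. At time $t^*$ the coalition $\Ag\setminus\{j\}$ can force $\{\one\}$, which it cannot do in $g$. So all its powers at that time are powers in $g'$, and $j$ is unstoppable. These $n-1$ agents were already unstoppable at time $t^*-1$. Counting as before gives $t^*\geq t_1+n-1\geq 3n-2$, and $L\geq 4n-3$. This completes the proof of Theorem~\ref{main}.\qed

\paragraph{Two complements}
The cycle in the seamless construction cannot be dispensed with.

\begin{corollary}
Let delegations be allowed only along the arcs of a directed graph on $\Ag$. Seamless handovers of length at most $3n-2$ exist between all game forms with a common set of outcomes iff the graph has a Hamiltonian cycle.
\end{corollary}
\begin{proof}
The construction uses only the arcs of one such cycle. Conversely, $L\leq 3n-2$ for the emergency button implies $t_0=n$. So each agent is a recipient exactly once in the first $n$ steps, and all are reachable from $j_0$ along these arcs. Each $i\neq j_0$ has also been a sender. Otherwise, by (v), it could change the outcome of $a$ in the $i$th bit alone, and so leave $X_{j_0}\cup\{\one\}$. Hence the $n$ arcs form a single cycle.
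\end{proof}

The bound $3n-2$ used only the first inclusion of (\ref{seam}). For $n\geq 3$ the second is just as costly.

\begin{proposition}
For every $n\geq 3$ there are $g,g'$ such that every handover from $g$ to $g'$ which satisfies the second inclusion of (\ref{seam}) has length at least $3n-2$.
\end{proposition}
\begin{proof}
Outcomes consist of bits $x_{ij}$ and $y_i$, $i,j\in\Ag$. In $g$, agent $i$ chooses the {\em row} $(x_{i1},\ldots,x_{in},y_i)$. In $g'$, agent $j$ chooses $x_{1j},\ldots,x_{nj}$ and a vector from $\{0,1\}^n$, and $y$ is the sum of these vectors modulo $2$. Let $t^*$ be the first time at which some agent $k$ can force $x_{1k}=\dots=x_{nk}=1$, by an action $\alpha$. As before, $k$ is the recipient at step $t^*$, (\ref{tail}) holds, and each $i\neq k$ has been a sender. We show that $t^*\geq 2n-1$.

Let $l\neq k$, and take an outcome set of $\Ag\setminus\{l\}$ at time $t^*$ with $k$ playing $\alpha$. It fixes $x_{lk}$, so it is not in $E(\Ag\setminus\{l\})$. Hence it is in $E'(\Ag\setminus\{l\})$, and all values of $y$ occur in it. Thus every row depends on the action of every $l\neq k$. In particular, $k$ has been a sender. If each $i\neq k$ has been a sender at least twice, we are done.

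Otherwise some $i\neq k$ has been a sender only once, at step $s$. From time $s$ to time $t^*$, row $i$ is a fixed function of the part $a_i'$ which $i$ retained and of the key value $\kappa$, and $\kappa$ does not depend on $a'_i$. Since $\alpha$ forces $x_{ik}=1$, some value of $\kappa$ gives $x_{ik}=1$ for all $a_i'$. So the recipient at step $s$ can force $x_{ik}=1$ at time $s$. By the assumed inclusion, that recipient is $k$.

If some $l\neq i$ had not been a sender before step $s$, then by (v) the coalition $\{k,l\}$ could force $x_{ik}=x_{li}=1$ at time $s$. It can do so in neither $g$ nor $g'$. Hence $s\geq n$. By (vi), applied to row $i$, each of the $n-2\geq 1$ agents other than $i,k$ is a recipient at a step strictly between $s$ and $t^*$. So $t^*\geq s+n-1\geq 2n-1$.
\end{proof}

\section{Model-checking Iterated Delegation: $\ATLD$}

\begin{definition}[iterated delegation operator]
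$\ATLD$ extends the syntax of $\ATL$ by $\deleg\varphi\psi$, with arbitrary $\ATLD$ formulas as arguments. We put $S_g,w\models\deleg\varphi\psi$ iff there is a sequence $g=g_0,\ldots,g_L$, $L\geq 0$, obtained by successive delegations, such that $S_{g_L},w\models\psi$ and $S_{g_t},w\models\varphi$ for all $t<L$.
\end{definition}

\begin{theorem}\label{mc}
Model-checking $\ATLD$ on finite CGMs with explicit transition tables is PSPACE-complete. Hardness holds for two agents and formulas $\deleg\varphi\psi$ in which $\varphi,\psi$ are boolean combinations of formulas $\atlD1\circ\neg p$.
\end{theorem}

There are infinitely many game forms to consider. We group them by the answers they give to a model-checker, and use Theorem~\ref{main} to move within a group.

\paragraph{Tables}
A {\em query} for agents $N$ is a pair $(\Gamma,X)$ with $\Gamma\subseteq N$ and $X\subseteq O$. A {\em table} is a list of queries, each marked positive or negative. A game form {\em satisfies} the table if $\Gamma$ can force $X$ for every positive entry and for no negative entry. The next lemma is a version of the known characterization of effectivity functions \cite{Pel98,Pau02}. We include its short proof.

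\begin{lemma}\label{table}
Given $N$, $O$ and a table, one can decide in polynomial space whether some game form for $N$ over $O$ satisfies the table.
\end{lemma}
\begin{proof}
The following conditions are necessary and can be checked by enumeration.
\begin{itemize}
\item[(a)] Positive entries $(\emptyset,X)$ have $X=O$, and negative entries $(N,X)$ have $X=\emptyset$.
\item[(b)] Let $(\Gamma_1,X_1),\ldots,(\Gamma_r,X_r)$, $r\geq 0$, be positive entries with pairwise disjoint non-empty coalitions, and let $Z=O\cap X_1\cap\dots\cap X_r$. Then $Z\neq\emptyset$, and no negative entry $(\Gamma,X)$ has $\Gamma\supseteq\Gamma_1\cup\dots\cup\Gamma_r$ and $X\supseteq Z$.
\end{itemize}
For sufficiency, identify $O$ with $\{0,\ldots,|O|-1\}$. Each agent picks a number from $O$, and either names a positive entry or abstains. An entry is {\em active} if its coalition is non-empty and all its members name it. Active entries have disjoint coalitions, so their set $Z$ from (b) is non-empty. The outcome is the sum of the numbers modulo $|O|$ if this is in $Z$, and $\min Z$ otherwise.

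This map is surjective, since everybody can abstain. A non-empty coalition satisfies a positive entry by naming it. Let $(\Gamma,X)$ be negative and $\Gamma\neq N$. Given any action of $\Gamma$, let the others abstain. Then $Z\not\subseteq X$ by (b), and they can steer the sum into $Z\setminus X$. The remaining entries are covered by (a).
\end{proof}

\paragraph{The case of $\ATL$ connectives}
Write the input CGM as $S_{\mathrm{id}}$, so that $|O|$ is bounded by the size of the input. By induction on $\theta$ we construct a deterministic procedure $P_\theta$ which asks queries and returns a subset of $W$. It has two properties.
\begin{itemize}
\item Whatever the answers, it asks at most $|W|^2|\theta|$ queries and halts.
\item For every game form $g$ over $O$, if the queries are answered according to $E_g$, then it returns the set $\sem\theta$ of $S_g$.
\end{itemize}
For the connectives of $\ATL$, we run the procedures for the arguments once and then follow the semantic clauses. Computing $\Pre_\Gamma(U)$ takes $|W|$ queries. Fixpoints are computed by exactly $|W|$ iterations from $\emptyset$.

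\paragraph{The case of $\mathsf D$}
Let $\theta$ be $\deleg\varphi\psi$ and let $q=|W|^2(|\varphi|+|\psi|)$. For $u\in\{0,1\}^q$, run $P_\varphi$ and then $P_\psi$, answering the successive queries by the successive bits of $u$. Let $\Phi_u$ and $\Psi_u$ be the results, $\tau_u$ the table of the queries with their answers, and $G_u$ the class of the game forms which satisfy $\tau_u$. Every game form over $O$ is in some $G_u$. Since the procedures are deterministic, $\sem\varphi=\Phi_u$ and $\sem\psi=\Psi_u$ in $S_f$ for every $f\in G_u$.

Write $u\rightarrow u'$ if a delegation turns some member of $G_u$ into a member of $G_{u'}$. We claim that, for $g\in G_{u_0}$,
\begin{equation}\label{path}
S_g,w\models\theta\quad\text{iff}\quad
\begin{array}{l}\text{there is a path $u_0\rightarrow\dots\rightarrow u_L$ such that}\\ \text{$w\in\Psi_{u_L}$ and $w\in\Phi_{u_t}$ for all $t<L$.}\end{array}
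\end{equation}
A sequence of delegations which witnesses $\theta$ clearly gives such a path. For the converse we use induction on $L$, the case $L=0$ being trivial. Let $f\in G_{u_0}$ and $f'\in G_{u_1}$ witness $u_0\rightarrow u_1$. By Theorem~\ref{main}, there is a seamless handover from $g$ to $f$ which ends in an imitation of $f$. Both $g$ and $f$ satisfy $\tau_{u_0}$, so by (\ref{seam}) the whole handover stays in $G_{u_0}$. Hence $\varphi$ holds at $w$ throughout. By Lemma~\ref{imit}, one more delegation gives an imitation of $f'$, which belongs to $G_{u_1}$. The induction hypothesis now applies, and (\ref{path}) follows.

To decide whether $u\rightarrow u'$, let $\tau^i$ be the table $\tau$ with a new agent $\key$ added to each coalition which contains $i$. Then $u\rightarrow u'$ iff, for some $i\neq j$, a game form for $\Ag\cup\{\key\}$ satisfies both $\tau_u^i$ and $\tau_{u'}^j$. Indeed, a delegation from $i$ to $j$ gives such a game form if we let a separate agent choose $\kappa$, because $h$ is surjective. Conversely, given such a game form, merging $\key$ with $i$ gives a member of $G_u$, and merging it with $j$ gives a member of $G_{u'}$. These two are related by a delegation in which $h$ is the identity. By Lemma~\ref{table}, the test takes polynomial space once the two tables are known.

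The procedure $P_\theta$ first runs $P_\varphi$ and $P_\psi$, asking their queries as its own. It pads the answers to a string $u_0\in\{0,1\}^q$. Then, with no further queries, it decides the right-hand side of (\ref{path}) for each $w$ by Savitch's reachability algorithm, recomputing $\tau_u,\Phi_u,\Psi_u$ when needed. It has both required properties.

Each procedure needs polynomial space in addition to that of one call at a time to a procedure for an immediate subformula. The depth of these calls is bounded by the length of the formula, so the total space is polynomial. The outermost queries are answered by inspecting the action sets of the input. This proves membership in PSPACE.

\paragraph{Hardness}
The following problem is PSPACE-complete \cite{GKMP09}: given a 3-CNF $\beta$ and two satisfying assignments $I_0,I_1$, decide whether $I_0$ can be turned into $I_1$ by flipping one variable at a time while keeping $\beta$ true.

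We regard assignments as subsets of the set $\Lambda$ of all literals. Let $W=O=\Lambda\cup\{0\}$ and $o(w,x)=x$, and let $p_\lambda$ hold only at $\lambda$. For a two-agent game form $g$, let $I(g)$ be the set of the $\lambda\in\Lambda$ such that agent $1$ can force $O\setminus\{\lambda\}$. Then $\atlD1\circ\neg p_\lambda$ expresses $\lambda\in I(g)$ at every state. Each $I\subseteq\Lambda$ equals $I(f_I)$ for the following game form $f_I$: agent $2$ names an outcome, agent $1$ may object, and the named outcome is replaced by $0$ if it is in $I$ and agent $1$ objects.

Call $I$ {\em admissible} if it is an assignment which satisfies $\beta$, or an arbitrary assignment with one more literal added. Let $\varphi$ state that $I(g)$ is admissible, and let $\psi$ state that $I(g)=I_1$. These formulas and $S_{f_{I_0}}$ can be constructed in polynomial time. We show that $S_{f_{I_0}},0\models\deleg\varphi\psi$ iff the required flips exist.

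By Lemma~\ref{one}, the sets $I(g)$ before and after a delegation are comparable by inclusion. After deleting repetitions, the sets along a witnessing sequence therefore alternate between satisfying assignments and sets with one more literal. Two assignments contained in the same set of the latter kind differ in at most one variable. This gives the flips.

Conversely, let $I,I'$ be satisfying assignments which differ in one variable, and let $I(g)=I$. Perform a seamless handover from $g$ to $f_{I\cup I'}$, and then one from its last game form to $f_{I'}$. By (\ref{seam}), only the admissible sets $I$, $I\cup I'$ and $I'$ occur. Doing this for each flip gives a witness for $\deleg\varphi\psi$. Theorem~\ref{mc} is proved.\qed

\section{Concluding Remarks}

\paragraph{Related Work}
The delegation step, including the surjectivity of $h$ and its independence of the state, is due to Guelev \cite{Gue14}. Refinement relations between different sets of agents were studied earlier in \cite{RS01}. To our knowledge, neither the powers which arise in the course of a sequence of such steps nor its shortest length have been studied before. $\ATLD$ keeps the set of agents fixed and does not include Guelev's operator, so Theorem~\ref{mc} makes no claim about nesting that operator.

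The closest logic is DCL-PC \cite{HWW10}, which has transfers of control with tests and iteration, and whose model-checking problem is PSPACE-complete too (see also \cite{BHST14}). There the things transferred come from a fixed finite set of propositional variables, so there are finitely many allocations. The updates in \cite{GGM26} likewise grant and revoke actions which the model already provides. In our setting keys are synthesized. This is what makes seamless handovers always possible, and it is also why the reduction to a finite graph needs a proof.

Several of our ideas have relatives in distributed computing. Passing through a stage in which the old and the new rules apply together resembles joint consensus in Raft \cite{OO14}. Installing a mechanism which stays dormant until it is switched on is the idea of two-phase network updates \cite{RFRSW12}. The number $2n-2$ is that of one-way gossip \cite{HS74}, and our lower bounds repeatedly use the gossip argument that one message can promote only its recipient.

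\paragraph{Some Open Questions}
We have counted delegations and ignored the size of keys. In our construction the $e_j$ range over more values than there are action vectors in $g$, and it would be useful to know how small keys can be. For $n\geq 3$, excluding all spurious abilities while allowing interruptions takes between $3n-2$ and $4n-3$ delegations in the worst case, and we do not know the exact value. Nor do we know the optimal length of seamless handovers on graphs with no Hamiltonian cycle.

\end{document}
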